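# Forgetting Whole Users: Nearly Tight Bounds for Offline Submodular Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

How good can a small summary of a data set be if it must remain useful after any $m$ people withdraw everything they contributed? We answer this question, up to factors polylogarithmic in $km$, for monotone submodular objectives and solutions of at most $k$ records. Each record has one owner, and a summary is a subset of the records, built offline with unrestricted computation. The best approximation factor for summaries of size $\mathrm{poly}(k,m)$ is (1) $\min\{\sqrt k,m^{1/4}\}$ under a cardinality constraint; (2) $\min\{k,m^{1/3}\}$ under any fixed number of matroid constraints; and (3) $\min\{k,\sqrt m\}$ under arbitrary hereditary constraints. A polylogarithmic factor below these thresholds, there are instances on which uniform sampling has optimal size up to a constant. For matroids, we also show that polynomially many oracle queries cannot beat $\min\{k,\sqrt m\}$ by more than a polylogarithmic factor.

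## 1. Introduction

A service that collects more data than it can keep will usually retain a representative subset. The quality of this subset is often measured by a submodular function, which rewards coverage and discounts redundancy.

The people who supplied the data may later ask for it to be erased. Mirzasoleiman et al. (2017) brought this *right to be forgotten* into submodular summarization. They showed that a summary can absorb $m$ deletions with no loss in its approximation guarantee, at the cost of multiplying its size by $m+1$.

Their guarantee counts *records*, but the right belongs to *people*. A person who closes an account removes every location, click or photograph they supplied, and nothing bounds the number of these. The question behind their work is therefore whether a summary can tolerate $m$ requests when each request may remove arbitrarily many records.

In this paper, we determine what summaries of polynomial size can achieve, up to polylogarithmic factors, for monotone objectives and with no limit on the work spent building the summary. The loss is polynomial in $m$, and its exponent depends on the constraint. It is $1/4$ for cardinality, $1/3$ for a fixed number of matroids, and $1/2$ in general. The first two exponents are the main results, and the third is an elementary baseline.

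The upper bounds come from a limit on the number of different ways in which a summary can fail. Every failure has a certificate of small value, and certificates of failures that share a surviving user must overlap. The lower bounds come from a two-level construction of submodular functions that meets this limit.

## 2. Background and Related Work

For deletions of single records, constant factors are well understood. After Mirzasoleiman et al. (2017), summaries of size nearly linear in $k+m$ were found for a cardinality constraint by Mitrović et al. (2017) and Kazemi et al. (2018). Dütting et al. (2022) and Zhang et al. (2022) treated matroids. The last three papers assume that the deletions do not depend on the summary. Feldman et al. (2020) showed that unrestricted offline computation retains $2/3$ of the optimum with $O(mk^2)$ records under a cardinality constraint. When these results are applied to users, $m$ must be replaced by the total number of records those users own.

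Composable core-sets (Indyk et al., 2014) summarize each part of the data without seeing the others. Under a cardinality constraint their loss is about $\sqrt k$ (Indyk et al., 2014; Barbosa et al., 2015), and our $\sqrt k$ upper bound uses the same argument. Their lower bounds do not apply here, since our summary is built with all users in view. Failures of whole classes of elements have also been studied for graph spanners (Petruschka et al., 2024).

We borrow several tools. Our certificates come from thresholding (Badanidiyuru et al., 2014) and the exchange rule of Chakrabarti & Kale (2014). Our telescoping argument is analogous to the use of mutual information in correlation rounding (Raghavendra & Tan, 2012). Lemmas 2 and 4 adapt the matroids of Balcan & Harvey (2018), with cardinality replaced by a sum of submodular functions. Lemma 3 supplies the second level that the tight exponents require. Theorem 3 uses the hidden-set method of Goemans et al. (2009) and Svitkina & Fleischer (2011).

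## 3. User-Level Deletion Model

We first fix the optimization problem, and then say what a summary must guarantee.

### 3.1. Static Summarization

Let $V$ be a set of $n$ records. The objective $f:2^V\to\mathbb R_+$ is a *polymatroid*, meaning that it is monotone and submodular with $f(\emptyset)=0$. We write $f(X\mid Y)=f(X\cup Y)-f(Y)$.

The family $\mathcal I$ of feasible sets is *hereditary* (closed under taking subsets), and its members have at most $k$ records. We discard records that are infeasible on their own. Two special cases are the cardinality constraint $\mathcal I=\{S:|S|\le k\}$ and the intersection of $p$ matroids.

### 3.2. Deleting Users

Each record has one owner. The number of users and the number of records per user are arbitrary. A *deletion set* is a set $D$ of at most $m$ users, where $m\ge1$. For $W\subseteq V$, define

$$\mathrm{val}(W,D)=\max\{f(S):S\in\mathcal I,\ S\subseteq W,\ S\text{ has no owner in }D\},\qquad \mathrm{OPT}(D)=\mathrm{val}(V,D).$$

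A summary $W$ is *$\gamma$-robust* if $\mathrm{val}(W,D)\ge \mathrm{OPT}(D)/\gamma$ for every deletion set $D$. Requests may thus arrive one at a time and may depend on $W$. A random summary is *$\gamma$-robust in expectation* if $\mathbb E\,\mathrm{val}(W,D)\ge\mathrm{OPT}(D)/\gamma$ for every fixed $D$. Our upper bounds meet the first requirement, and our lower bounds hold even for the second.

### 3.3. Limits on Size and Time

We want $|W|$ to be polynomial in $k$ and $m$, and independent of $n$. Except in Theorem 3, the construction sees the whole instance and has unlimited time.

A request is handled by erasing the user's records from $W$. The greedy algorithm can then be run on what remains, without access to erased data. It loses a further factor of $e/(e-1)$ under a cardinality constraint (Nemhauser et al., 1978), or $p+1$ under $p$ matroids (Fisher et al., 1978).

## 4. Example Applications

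Both applications in Mirzasoleiman et al. (2017) have natural owners. In location and click data, a request removes one person's whole trace. The objective is a log-determinant, and a limit of one point per map cell is a matroid constraint. In a shared image collection, a request removes one contributor's photographs, and the objective is a mixture of coverage and diversity functions.

Our upper bounds apply to both settings. Our lower bounds concern worst-case instances, so these particular objectives may allow better factors.

## 5. Robust Summaries

We first explain why redundancy at the level of records is insufficient. We then describe the construction and the reason for its exponents.

### 5.1. Keeping More Solutions Does Not Help

**Bad Example (Coverage):** One user submits $r$ copies of the set $\{1,\dots,k\}$. Then $k$ other users submit $\{1\},\dots,\{k\}$. Suppose we build $r$ disjoint solutions in a cascade, accepting only records with positive marginal gain. Each solution takes one copy of the large set and rejects everything else. A single request now empties the summary, while the optimum is still $k$.

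### 5.2. Building the Summary

Algorithm 1 repeatedly adds a small batch of records that handles as many of the remaining deletion sets as possible. The difficulty is to prove that a good batch always exists.

> **Algorithm 1** USER-ROBUST-SUMMARY
>
> **Input:** an instance, a batch size $s_0$ and an accuracy $\varepsilon$.
>
> 1. Restrict $V$ to at most $(k+1)^{m+1}$ records without changing any $\mathrm{OPT}(D)$ (see Lemma 1). Set $W=\emptyset$.
> 2. For each nonempty class $\mathcal D=\{D:\Lambda\le\mathrm{OPT}(D)<2\Lambda\}$, with $\Lambda$ an integer power of two, repeat until $\mathcal D$ is empty:
>    - By exhaustive search, find a set $X$ of at most $s_0$ records that maximizes the number of $D\in\mathcal D$ with $\mathrm{val}(X,D)\ge\varepsilon\Lambda/2$.
>    - Add $X$ to $W$, and remove those sets $D$ from $\mathcal D$.
> 3. Return $W$.

Here is the intuition for a cardinality constraint, ignoring constants. Only $O(m)$ users are deleted often enough to matter. Suppose that in each scenario $a$ of them survive, and each contributes $1/a$ to an optimum of value $1$. Suppose also that every small batch obtains less than $1/\gamma$ in almost all scenarios.

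Two scenarios share $a^2/m$ users on average. They rarely share more than $a/\gamma$, since otherwise the optimum of one would be a good batch for the other. So they intersect with probability at least $a\gamma/m$. Next, a typical user must own records of total value $\gamma/a$, since otherwise a few records per user would suffice.

Each failure has a certificate, namely a set of value $1/\gamma$ that makes the surviving stored records nearly redundant. The certificates of two intersecting scenarios both account for a shared user. Their expected overlap is therefore at least $(a\gamma/m)(\gamma/a)=\gamma^2/m$. We can condition on $\gamma$ certificates in succession before the optimum is affected. A fresh certificate overlaps each of them, so $\gamma\cdot\gamma^2/m\lesssim1/\gamma$. This gives $\gamma\lesssim m^{1/4}$.

### 5.3. Dealing with Matroids

Under a matroid constraint, a stored record can be useless because it is redundant or because it is blocked. Certificates must record both reasons, and a user need only own value $1/a$. The same count then gives $\gamma\lesssim m^{1/3}$.

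**Theorem 1.** *Every instance has a $\gamma$-robust summary of size $O(km^5\log^2 2k)$, where*

1. *$\gamma=O(\min\{\sqrt k,\,m^{1/4}\})$ under a cardinality constraint;*
2. *$\gamma=O(\min\{k,\,p^2m^{1/3}\})$ under $p$ matroid constraints, with the size multiplied by $p^4$;*
3. *$\gamma=O(\min\{k,\sqrt m\})$ under any hereditary constraint.*

All proofs are in the supplementary materials.

## 6. Lower Bounds

Keeping each record independently with probability $1/\gamma$ is $\gamma$-robust in expectation, and has expected size $n/\gamma$. Below the thresholds of Theorem 1, this can be essentially the best possible.

**Theorem 2.** *There is an absolute constant $\kappa$ with the following property. Let $\gamma\ge2$ and $\beta\ge3$ be integers, and assume the conditions for the relevant constraint:*

1. *cardinality: $k\ge\kappa\gamma^2\beta^2\log\gamma$ and $m\ge\kappa\gamma^4\beta^2\log^2\gamma$;*
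2. *one matroid: $k\ge\kappa\gamma\beta^2$ and $m\ge\kappa\gamma^3\beta^3$;*
3. *hereditary: $k\ge\kappa\gamma\beta$ and $m\ge\kappa\gamma^2\beta$.*

*Then there is an instance on which every summary that is $\gamma$-robust in expectation satisfies $\mathbb E|W|\ge n/(4\gamma)\ge2^\beta$. In case 2, the objective is itself a matroid rank function.*

Let $s$ be any size bound at least as large as that of Theorem 1. Taking $\beta=\lceil\log_2s\rceil+3$ shows that Theorem 1 is optimal within a factor $O(\log^2s)$, for fixed $p$. Table 1 collects the results.

| Constraint | Best factor with size $\mathrm{poly}(k,m)$ |
|---|---|
| Cardinality | $\tilde\Theta(\min\{\sqrt k,m^{1/4}\})$ |
| $p$ matroids, $p$ fixed | $\tilde\Theta(\min\{k,m^{1/3}\})$ |
| Hereditary | $\tilde\Theta(\min\{k,\sqrt m\})$ |

*Table 1: Offline summaries for monotone submodular objectives under $m$ user deletions. The tilde hides factors polylogarithmic in $km$.*

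For matroids, a superpolynomial search is unavoidable.

**Theorem 3.** *Let $\gamma\ge2$, $\beta\ge\log_2(8\gamma)$ and $1\le N\le2^{\beta-2}$ be integers, with $k\ge\kappa\gamma\beta^2$ and $m\ge\kappa\gamma^2\beta^2$. No randomized algorithm that makes at most $2^\beta$ value or rank queries and keeps at most $N$ records is $\gamma$-robust in expectation on all one-matroid instances with at most $mN$ records.*

Taking $\beta$ of order $\log^2(2km)$ shows that polynomially many queries and polynomial size allow only the factor $\tilde\Omega(\min\{k,\sqrt m\})$.

## 7. Conclusion

We have determined, up to polylogarithmic factors, how well offline summaries of polynomial size can withstand the deletion of whole users. For monotone submodular objectives, the exponent of $m$ is $1/4$ under a cardinality constraint and $1/3$ under matroid constraints. We have not optimized the polynomial in Theorem 1, and we do not determine the best factor for coverage or log-determinant objectives.

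# Supplementary Materials

## Proof of Theorem 1

**Overlaps.** For a polymatroid $g$, define the *overlap*
$$I_g(A;B\mid Z)=g(A\mid Z)-g(A\mid Z\cup B)\ge0.$$
For every set $X$,
$$I_g(A;B\mid Z)\ \ge\ g(X\mid Z)-g(X\mid A)-g(X\mid B).\tag{1}$$
Indeed, $g(Z\cup A\cup X)+g(Z\cup B\cup X)\ge g(Z\cup A\cup B)+g(Z\cup X)$, and the left side is at most $g(Z\cup A)+g(Z\cup B)+g(X\mid A)+g(X\mid B)$.

If $Z_{i+1}=Z_i\cup B_i$, then overlaps telescope:
$$\sum_i I_g(A;B_i\mid Z_i)\le g(A).\tag{2}$$

**Weights.** Nonnegative weights $w$ on a set $O$ are *admissible* if $f(X)\ge w(X)$ for all $X\subseteq O$. Order $O$, and give each record its marginal gain over a fixed set $Z$ together with its predecessors. Submodularity gives $f(X)\ge f(X\mid Z)\ge w(X)$ for all $X\subseteq O$. These weights, and all smaller nonnegative weights, are thus admissible.

### Reduction to one distribution

Put $M=2m$, and fix one of the three classes of constraints. A *test* consists of an instance from that class, a set $H$ of at most $M$ users, and a random subset $U\subseteq H$. For each possible $U$, the users in $U$ must own a feasible set $O(U)$ with $f(O(U))\ge1$. A set $W$ *serves* $U$ if it contains a feasible set of value at least $\varepsilon$ owned by users in $U$.

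**Lemma 1.** *Let $\varepsilon\le1/4$ and $s_0\ge k$. Suppose that in every test, some set of at most $s_0$ records serves $U$ with probability at least $\varepsilon^2$. Then Algorithm 1 returns a $(4/\varepsilon)$-robust summary of size $O(s_0\varepsilon^{-2}m^3\log^22k)$.*

*Proof.* For step 1, build a search tree of deletion sets with root $\emptyset$. At a node $D'$, store an optimal solution for $D'$. If $|D'|<m$, create a child $D'\cup\{u\}$ for each owner $u$ of that solution. The tree stores at most $(k+1)^{m+1}$ records.

Given $D$, descend through children contained in $D$ until the stored solution has no owner in $D$. This solution has value $\mathrm{OPT}(D')\ge\mathrm{OPT}(D)$, so the restriction preserves all optima. Ignoring users with no records left, there are now $\exp(O(m^2\log2k))$ deletion sets.

Let $v_u$ be the largest singleton value owned by $u$. A positive $\mathrm{OPT}(D)$ lies in $[v,kv]$, where $v$ is one of the $m+1$ largest values $v_u$. So step 2 has $O(m\log2k)$ classes. It remains to show that each iteration removes an $\varepsilon^2$ fraction of the current family $\mathcal D$.

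Let $D$ be uniform in $\mathcal D$. Let $H$ consist of the users deleted with probability above $1/2$, so that $|H|\le M$. For each $D'\in\mathcal D$, put admissible weights of total $\Lambda$ on an optimal solution.

Suppose one of these solutions has weight at least $\Lambda/2$ outside $H$. Its expected weight surviving $D$ is at least $\Lambda/4$. With probability at least $1/8$ that weight is at least $\Lambda/8$, so this solution is a good batch.

Otherwise, for every $D\in\mathcal D$, the users in $H\setminus D$ own a feasible set of value at least $\Lambda/2$. Apply the hypothesis to $U=H\setminus D$ and the objective $2f/\Lambda$. ∎

Keeping the best record of each of the $m+1$ users with largest $v_u$ gives a $k$-robust summary. The remaining bounds follow from Lemma 1 with these parameters:

| Constraint | $T$ | $\varepsilon$ | $s_0$ |
|---|---|---|---|
| Hereditary | – | $1/(4\sqrt M)$ | $Mk$ |
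| Cardinality | $4\lceil\min\{\sqrt k,M^{1/4}\}\rceil$ | $1/(8T)$ | $T(M+1)k$ |
| $p$ matroids | $2\lceil M^{1/3}\rceil$ | $1/(128p^2T)$ | $T(M+1)k$ |

In each case we fix a test and derive a contradiction from the following assumption.

> **(A)** Every set of at most $s_0$ records serves $U$ with probability less than $\varepsilon^2$.

Let $q_u=\Pr[u\in U]$. Given weights on $O(U)$, write $w^U_u$ for the total weight of the records of user $u$, and $w^U(Y)=\sum_{u\in Y}w_u^U$. For admissible weights,
$$O(U')\text{ does not serve }U\quad\Longrightarrow\quad w^{U'}(U\cap U')<\varepsilon.\tag{3}$$
In the first two cases, we fix admissible weights of total $1$ on each $O(U)$.

### Hereditary constraints

Let $W$ contain a best feasible set of each single user in $H$. Put
$$\omega_u=\mathbb E\big[w_u^U\,\mathbf 1\{W\text{ does not serve }U\}\big].$$
Then $\omega_u\le\varepsilon q_u$, and (A) gives $\sum_u\omega_u\ge1-\varepsilon^2$. For an independent copy $U'$ of $U$, (3) and (A) give
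$$\sum_u\omega_uq_u\le\mathbb E\,w^{U'}(U\cap U')\le\varepsilon+\varepsilon^2.$$
By Cauchy–Schwarz, $(1-\varepsilon^2)^2/M\le\sum_u\omega_u^2\le2\varepsilon^2=1/(8M)$. This is a contradiction.

### Cardinality constraint

Here $\varepsilon\le1/32$. A *$\theta$-chain over $Z$* is a sequence of records, each with marginal gain at least $\theta$ over $Z$ together with its predecessors.

**Records for each user.** Put $\tau=1/(8k)$. Given $Z\subseteq V$ and $u\in H$, extend a $\tau$-chain over $Z$ of records of $u$ until it has $k$ records or cannot be extended. Call it $X_u$. Put $\ell_u=\tau|X_u|$ and $X(Z)=\bigcup_{u\in H}X_u$.

Suppose that $X(Z)$ does not serve $U$. We claim that $\ell_u<\varepsilon$ for all $u\in U$, and that
$$w^U(Y)\le f(Z)+\tfrac18+\varepsilon+8\varepsilon\sum_{u\in Y}\ell_u\qquad\text{for all }Y\subseteq U.\tag{4}$$
The first claim holds because $X_u$ is feasible and $f(X_u)\ge\ell_u$. It implies $|X_u|<k$, so the chain cannot be extended. Put $X_Y=\bigcup_{u\in Y}X_u$. Every record owned by $Y$ has gain below $\tau$ over $Z\cup X_Y$, and hence $w^U(Y)\le f(Z)+f(X_Y)+k\tau$. The set $X_Y$ splits into at most $1+8\sum_{u\in Y}\ell_u$ feasible sets, each of value below $\varepsilon$. This proves (4).

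Suppose first that $T\ge4\sqrt k$. By (A), some $U$ is not served by $X(\emptyset)$. Applying (4) to the at most $k$ owners of $O(U)$ gives $1\le1/8+\varepsilon+8k\varepsilon^2<1$. We may therefore assume $T\ge4M^{1/4}$.

**Certificates.** If $W$ does not serve $U$, let $C(W,U)$ be a maximal $(\varepsilon/k)$-chain over $\emptyset$ among the records of $W$ owned by $U$. It has fewer than $k$ records, since otherwise its first $k$ would serve $U$. So its value is below $\varepsilon$. Every record of $W$ owned by $U$ has gain below $\varepsilon/k$ over it.

Draw $U_1,\dots,U_T,U$ independently, and set $Z_1=\emptyset$. Call $i$ *good* if $X(Z_i)$ does not serve $U_i$. Put $C_i=C(X(Z_i),U_i)$ if $i$ is good, and $C_i=\emptyset$ otherwise. Let $Z_{i+1}=Z_i\cup C_i$, so that $f(Z_i)\le T\varepsilon=1/8$.

Write $X_u^i$ and $\ell_u^i$ for the objects defined by $Z_i$, and put
$$W=\bigcup_{i=1}^T\big(X(Z_i)\cup O(U_i)\big),\qquad \Xi_i=\mathbf 1\{i\text{ is good}\}\sum_{u\in U\cap U_i}w_u^{U_i}\ell_u^i .$$
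Then $|W|\le s_0$, the set $W$ is independent of $U$, and $0\le\Xi_i\le\varepsilon$.

**Upper bound.** Suppose that $W$ does not serve $U$, and let $C=C(W,U)$. For good $i$ and $u\in U\cap U_i$, apply (1) with $X=X_u^i$:
$$I_f(C;C_i\mid Z_i)\ge\ell_u^i-2|X_u^i|\,\varepsilon/k=(1-16\varepsilon)\ell_u^i\ge\ell_u^i/2.$$
By (3), $\Xi_i\le2\varepsilon\,I_f(C;C_i\mid Z_i)$. By (2), $\sum_i\Xi_i\le2\varepsilon^2$. The set $W$ serves $U$ with probability below $\varepsilon^2$, so
$$\mathbb E\sum_i\Xi_i\le2\varepsilon^2+\varepsilon^2\cdot T\varepsilon\le3\varepsilon^2.\tag{5}$$

**Lower bound.** Condition on $U_1,\dots,U_{i-1}$. Put $\theta=1/(64\varepsilon M)$ and $Y=\{u\in H:q_u\ell_u^i<\theta\}$. Then $\mathbb E\sum_{u\in U_i\cap Y}\ell_u^i\le M\theta$, and (4) gives
$$\mathbb E\big[\mathbf 1\{i\text{ is good}\}\,w^{U_i}(U_i\cap Y)\big]\le\tfrac14+\varepsilon+8\varepsilon M\theta=\tfrac38+\varepsilon .$$
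By (A), $i$ is good with probability at least $1-\varepsilon^2$. Therefore
$$\mathbb E\big[\mathbf 1\{i\text{ is good}\}\,w^{U_i}(U_i\setminus Y)\big]\ge\tfrac58-\varepsilon-\varepsilon^2\ge\tfrac12 .$$
Since $U$ is independent of $U_i$,
$$\mathbb E\,\Xi_i=\mathbb E\Big[\mathbf 1\{i\text{ is good}\}\sum_{u\in U_i}w_u^{U_i}q_u\ell_u^i\Big]\ge\theta/2.$$
Summing over $i$ and using (5) gives $1/(1024\varepsilon^2M)\le3\varepsilon^2$. This says $T^4\le3M/4$, a contradiction.

### Matroid constraints

Let $r_1,\dots,r_p$ be the rank functions. A *priced set* $P$ is a finite set of pairs (record, positive price). Write $P^\circ$ for its records, and $P_\theta$ for those that have a price at least $\theta$. Define
$$\Phi(P)=f(P^\circ)+\sum_{c=1}^p\int_0^\infty r_c(P_\theta)\,d\theta .$$
The maps $P\mapsto P^\circ$ and $P\mapsto P_\theta$ preserve unions. Hence $\Phi$ is a polymatroid, and
$$I_\Phi(P;P'\mid Z)=I_f(P^\circ;P'^\circ\mid Z^\circ)+\sum_c\int_0^\infty I_{r_c}(P_\theta;P'_\theta\mid Z_\theta)\,d\theta .$$

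**Certificates.** Given a list $W$ and a set $U$, scan the distinct records of $W$ owned by $U$, breaking all ties in a fixed way. Maintain a priced set $P$ and a feasible set $S\subseteq P^\circ$, both initially empty.

Let $e$ be the next record. In each matroid where $S+e$ is dependent, the *blocker* is a cheapest record other than $e$ in the circuit of $S+e$. Suppose $f(e\mid P^\circ)$ exceeds twice the sum of the blockers' prices. Then add $e$ to $P$ with that gain as its price, add $e$ to $S$, and remove the blockers from $S$. Otherwise do nothing. Call the result $P(W,U)$. It can only grow when records are appended to $W$.

Each insertion raises the total price of $S$ by at least half the new price. The prices are admissible and sum to $f(P^\circ)$. So if $W$ does not serve $U$, then $f(P^\circ)\le2f(S)<2\varepsilon$, and
$$\Phi(P)\le(p+1)f(P^\circ)\le4p\varepsilon.\tag{6}$$
Moreover, for every scanned record $e$ and every $x>0$,
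$$f(e\mid P^\circ)<x\quad\text{or}\quad e\in\operatorname{span}_c\big(P_{x/(2p)}\big)\text{ for some }c.\tag{7}$$
Indeed, if the first alternative fails, then $e$ was rejected with gain at least $x$. Some blocker then had price at least $x/(2p)$, and so did all other records of $S$ in that circuit. Each alternative in (7) persists as $P$ grows.

**Records for each user.** Let $Z$ be a priced set with $\Phi(Z)\le1/(32p)$. For each $U$, order $O(U)$. The marginal gains over $Z^\circ$ and the predecessors sum to at least $1/2$. Scale them down to numbers $v_e$ with sum exactly $1/2$.

Let $\pi_e$ be the supremum of those $\theta>0$ for which $Z_\theta$ and the predecessors of $e$ together span $e$ in some matroid. Put $\pi_e=0$ if there is no such $\theta$. Since $O(U)$ is independent, at most $r_c(Z_\theta)$ of its records are spanned in this way in matroid $c$. Integrating over $\theta$ gives $\sum_e\pi_e\le\Phi(Z)$. The weights
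$$w_e=\max\{0,\ v_e/(8p)-\pi_e\}$$
are therefore admissible, and their sum lies in $[1/(32p),1]$. They define the numbers $w_u^U$.

For $u\in H$, let $\ell_u=\max_Uw_u^U$. Choose a maximizing $U$, and let $X_u$ consist of the records of $u$ with positive weight in $O(U)$. These records keep their numbers $v_e,\pi_e,w_e$. Put $X(Z)=\bigcup_uX_u$. If $X(Z)$ does not serve a set $U$, then $\ell_u<\varepsilon$ for all $u\in U$.

**Overlap of two certificates.** If a certificate has scanned $X_u$, apply (7) to each $e\in X_u$ with $x=v_e/4$. Give $e$ *type* $0$ if the first alternative holds, and otherwise the least valid type $c$. We claim that any two such certificates satisfy
$$I_\Phi(P;P'\mid Z)\ \ge\ \sum_{e\in X_u}w_e\,\mathbf 1\{e\text{ has the same type for }P\text{ and }P'\}.\tag{8}$$

Let $X^c$ be the set of records with common type $c$. For type $0$, inequality (1) gives
$$I_f(P^\circ;P'^\circ\mid Z^\circ)\ge v(X^0)-2\cdot v(X^0)/4\ge w(X^0).$$
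For $c\ge1$ and $\theta>0$, let $Y=\{e\in X^c:\pi_e<\theta\le v_e/(8p)\}$. Both $P_\theta$ and $P'_\theta$ span $Y$ in matroid $c$. The definition of $\pi_e$ gives $r_c(Y\mid Z_\theta)=|Y|$. So (1) gives $I_{r_c}(P_\theta;P'_\theta\mid Z_\theta)\ge|Y|$, and the integral of $|Y|$ over $\theta$ is $w(X^c)$. This proves (8). The same proof applies if $P$ is enlarged while its types are kept.

**The process.** Draw $U_1,\dots,U_T,U$ independently, and set $Z_1=\emptyset$. Let $W_i$ be the list $X(Z_1),\dots,X(Z_i)$. Put $P_i=P(W_i,U_i)$ if $W_i$ does not serve $U_i$, and $P_i=\emptyset$ otherwise. Let $Z_{i+1}=Z_i\cup P_i$. By (6), $\Phi(Z_i)\le4p\varepsilon T=1/(32p)$, as required.

At step $i$ we use the weights defined by $Z_i$, and the types defined by $P(W_i,U)$ and $P(W_i,U_i)$. Put
$$\Xi_i=\mathbf 1\{W_i\text{ serves neither }U\text{ nor }U_i\}\sum_{\substack{u\in U\cap U_i\\ \ell_u>0}}\frac{w_u^Uw_u^{U_i}}{\ell_u}\sum_{e\in X_u}w_e\,\mathbf 1\{\text{the two types of }e\text{ agree}\}.$$
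Since $w_u^U\le\ell_u$ and the inner sum is at most $\ell_u$, we have $0\le\Xi_i\le\varepsilon$.

**Upper bound.** The set $W=W_T\cup\bigcup_iO(U_i)$ has at most $s_0$ records and is independent of $U$. Suppose it does not serve $U$. Let $P=P(W_T,U)$, which contains every $P(W_i,U)$. By (8), (3) and $w_u^U\le\ell_u$, we have $\Xi_i\le\varepsilon\,I_\Phi(P;P_i\mid Z_i)$. By (2) and (6), $\sum_i\Xi_i\le4p\varepsilon^2$. With (A), this gives
$$\mathbb E\sum_i\Xi_i\le4p\varepsilon^2+\varepsilon^2\cdot T\varepsilon\le5p\varepsilon^2.\tag{9}$$

**Lower bound.** Condition on $U_1,\dots,U_{i-1}$. This fixes $W_i$, the weights and the rule that assigns types. The sets $U$ and $U_i$ remain independent and identically distributed. Put
$$\omega_u=\mathbb E\big[w_u^U\,\mathbf 1\{W_i\text{ does not serve }U\}\big].$$
For $e\in X_u$, split this as $\omega_u=\sum_{c=0}^p\omega_{u,e,c}$ according to the type of $e$. By (A), $\sum_u\omega_u\ge(1-\varepsilon^2)/(32p)$. Two applications of Cauchy–Schwarz give
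$$\mathbb E\,\Xi_i=\sum_u\sum_{e\in X_u}\frac{w_e}{\ell_u}\sum_{c=0}^p\omega_{u,e,c}^2\ \ge\ \frac{\sum_u\omega_u^2}{p+1}\ \ge\ \frac1{4096\,p^3M}.$$
With (9), we get $T/(4096p^3M)\le5p\varepsilon^2$. This says $T^3\le5M/4$, a contradiction. Theorem 1 follows. ∎

## Proof of Theorem 2

Throughout, $N\le2^{\beta-2}$. We use the Chernoff bound in the following form. If a sum of independent $[0,1]$-valued variables has mean at most $a/6$, then it is at least $a$ with probability at most $(e/6)^a\le2^{-a}$.

### Three building blocks

A *pattern* is a set of cells of the grid $[G]\times[R]$ with exactly one cell in each of the $G$ rows.

**Lemma 2.** *Let $t\ge1$ be an integer and $R\ge12tG/\beta$. There are patterns $L_1,\dots,L_N$ with*
$$G|J|-\Big|\bigcup_{j\in J}L_j\Big|\le\beta|J|\qquad\text{whenever }|J|\le2t.\tag{10}$$

*Proof.* Choose all cells uniformly and independently. For fixed $J$, expose the $G|J|$ choices one at a time. Each repeats an earlier choice with conditional probability at most $2t/R$. The number of repetitions, which is the left side of (10), is dominated by a binomial variable of mean at most $\beta|J|/6$. The total failure probability is at most $\sum_{i\ge1}N^i2^{-\beta i}\le1/3$. ∎

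The next lemma makes the total value of a space small while preserving many prescribed marginal gains.

**Lemma 3.** *Let $\mu$ be a measure on a finite set $\Omega$. For $j\in[N]$, let $A_j,B_j\subseteq\Omega$ be disjoint, with $\mu(B_j)=\sigma$. Suppose that, for an integer $d\ge1$, any $d+1$ of the sets $A_j$ intersect in measure at most $d\sigma$. Then there is a polymatroid $h\le\mu$ with $h(\Omega)\le3d\sigma$ and $h(B_j\mid A_j)\ge\sigma$ for all $j$. It is integer-valued if $\mu$ is.*

*Proof.* Write $A^J=\bigcap_{j\in J}A_j$, with $A^\emptyset=\Omega$. Define
$$\Psi(S,J)=\sigma(3d-|J|)+\mu(S\setminus A^J),\qquad h(S)=\min\Big\{\mu(S),\ \min_{|J|\le d}\Psi(S,J)\Big\}.$$
This function is normalized and monotone, and $h(\Omega)\le\Psi(\Omega,\emptyset)=3d\sigma$. If $d<|J|\le2d$, then $\Psi(S,J)\ge d\sigma+\mu(S\setminus A^J)\ge\mu(S)$. So $h(S)\le\Psi(S,J)$ for all $|J|\le2d$.

For submodularity, first suppose $h(S)=\Psi(S,J)$ and $h(S')=\Psi(S',J')$, with $|J|,|J'|\le d$. It suffices to show
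$$\Psi(S,J)+\Psi(S',J')\ge\Psi(S\cup S',J\cap J')+\Psi(S\cap S',J\cup J').$$
The terms involving $\sigma$ agree. A point counted on the right is counted on the left. A point counted twice on the right lies in $S\cap S'$ and outside both $A^J$ and $A^{J'}$, so it is counted twice on the left.

Next suppose $h(S)=\mu(S)$. Whichever term attains $h(S')$, we have $h(S\cup S')\le h(S')+\mu(S\setminus S')$. Adding $h(S\cap S')\le\mu(S\cap S')$ gives submodularity in this case too.

Finally, consider $h(A_j\cup B_j)$. If it equals $\mu(A_j\cup B_j)$, then $h(A_j)\le\mu(A_j)$ is smaller by at least $\sigma$. If it equals $\Psi(A_j\cup B_j,J)$ with $|J|\le d$, then
$$h(A_j)\le\Psi(A_j,J\cup\{j\})\le\Psi(A_j\cup B_j,J)-\sigma .$$
For $j\in J$, the last inequality holds because $B_j$ is disjoint from $A^J$. For $j\notin J$, it holds because $A_j\setminus A^{J\cup\{j\}}=A_j\setminus A^J$. ∎

Now place a disjoint copy of one such space in every cell of the grid.

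**Lemma 4.** *Let $h$ be a polymatroid on $\Omega$ with $h(\Omega)\le F$ and $h(B_j\mid A_j)\ge\sigma$ for all $j$. Let the patterns $L_j$ satisfy (10), and suppose that $K:=\sigma G=tF\beta$. Let $\bar h$ be the sum of the copies of $h$. Let $\bar A_j$ and $\bar B_j$ be the unions of the copies of $A_j$ and $B_j$ in the cells of $L_j$. Then there is a polymatroid $g\le\min\{\bar h,K\}$ with*
$$g(\bar A_j)\le2K/t\qquad\text{and}\qquad g(\bar B_j)\ge K-\sigma\beta\qquad\text{for all }j.$$
*It is integer-valued if $h$ and $F$ are.*

*Proof.* Put $b=2F\beta=2K/t$ and $\bar A_J=\bigcup_{j\in J}\bar A_j$. Define
$$\Theta(S,J)=\bar h(S\cup\bar A_J)+\sum_{j\in J}\big(b-\bar h(\bar A_j)\big),\qquad g(S)=\min\Big\{K,\ \min_{|J|\le t}\Theta(S,J)\Big\}.$$
A cell used by $i\ge1$ patterns of $J$ contributes at most $(i-1)F$ to $\sum_{j\in J}\bar h(\bar A_j)-\bar h(\bar A_J)$. So (10) gives
$$\Theta(S,J)\ge F\beta|J|+\bar h(S\mid\bar A_J)\qquad\text{for }|J|\le2t.\tag{11}$$
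It follows that $g(\emptyset)=0$, and that $g(S)\le\Theta(S,J)$ for all $|J|\le2t$. The function $g$ is monotone. Taking $J=\emptyset$ gives $g\le\bar h$, and taking $J=\{j\}$ gives $g(\bar A_j)\le b$.

Since $\bar h$ is a polymatroid,
$$\Theta(S,J)+\Theta(S',J')\ge\Theta(S\cup S',J\cup J')+\Theta(S\cap S',J\cap J').$$
This proves the submodular inequality when $g(S),g(S')<K$. If $g(S)=K$, it follows from $g(S\cup S')\le K$ and $g(S\cap S')\le g(S')$.

Finally, let $|J|\le t$. By (10) for $J\cup\{j\}$, at most $\beta(|J|+1)$ cells of $L_j$ lie in another pattern of $J$. Every other cell of $L_j$ contributes at least $\sigma$ to $\bar h(\bar B_j\mid\bar A_J)$. Since $\sigma\le F$, (11) gives
$$\Theta(\bar B_j,J)\ge F\beta|J|+\sigma\big(G-\beta(|J|+1)\big)\ge K-\sigma\beta.\qquad∎$$

### The instances

Take $N=2^{\beta-2}$. Each instance has at most $m$ users when $\kappa$ is large enough. Its records are partitioned into sets $V_1,\dots,V_N$, each of size at least $16\gamma$. Let $D_j$ delete all users who own no record of $V_j$. We show that robustness in expectation for $D_j$ forces
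$$\mathbb E|W\cap V_j|\ge|V_j|/(4\gamma).\tag{12}$$
Summing over $j$ then proves the theorem.

In the first two cases we specify $\sigma$ and $d$, and use
$$t=16\gamma,\qquad F=3d\sigma,\qquad G=3dt\beta,\qquad R=36dt^2,\qquad K=\sigma G.$$
These satisfy the conditions of Lemmas 2 and 4. The grid has $O(\gamma^3d^2\beta)$ cells.

**Cardinality constraint.** Put $\sigma=2t\beta$ and $d=\lceil\log_2(6t)\rceil$. Each cell holds $2\sigma$ users, grouped into $\sigma$ pairs. There are $O(\gamma^4\beta^2\log^2\gamma)$ users in all. Also $K=O(\gamma^2\beta^2\log\gamma)$, so $K\le k$. Put $z=\lfloor k/K\rfloor$.

Within one cell, let $Q_j$ choose a random user from each pair, independently for $j\in[N]$. The number of users common to $d+1$ fixed sets $Q_j$ is binomial with mean $\sigma2^{-d}\le\beta/3$. Since $N^{d+1}2^{-2d\beta}<1$, we can fix the sets so that any $d+1$ of them share at most $2d\beta$ users.

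Give each user $u$ a separate space $\Omega_u=[tz]^N$, with uniform measure $\mu$ of total mass $t$. For $x\in[z]$, put
$$E_{u,j,x}=\{\omega\in\Omega_u:\omega_j=x\},\qquad B_{u,j}=\bigcup_{x\in[z]}E_{u,j,x}.$$
Then $\mu(E_{u,j,x})=1/z$ and $\mu(B_{u,j})=1$. For $i\ne j$, we have $\mu(E_{u,i,x}\cap B_{u,j})=1/(tz)$. In the union of the spaces of one cell, define
$$A_j=\bigcup_{u\in Q_j}(\Omega_u\setminus B_{u,j}),\qquad B_j=\bigcup_{u\in Q_j}B_{u,j}.$$
Any $d+1$ of the sets $A_j$ intersect in measure at most $2d\beta t=d\sigma$. Lemmas 2, 3 and 4 therefore give a polymatroid $g\le\mu$ on the union of all the spaces.

Let $U_j$ consist of the users chosen by $Q_j$ in the cells of $L_j$, so that $|U_j|=K$. Let $V_j$ consist of the records $(u,j,x)$ with $u\in U_j$ and $x\in[z]$, where $u$ is the owner. Define the polymatroid
$$f(S)=g\Big(\bigcup_{(u,j,x)\in S}E_{u,j,x}\Big).$$
Since $|V_j|=zK\le k$, we have $\mathrm{OPT}(D_j)\ge g(\bar B_j)\ge K/2$.

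A record that survives $D_j$ has measure $1/z$ outside $\bar A_j$ if it belongs to $V_j$, and measure $1/(tz)$ outside $\bar A_j$ otherwise. Using $k<2zK$, we get
$$\mathrm{val}(W,D_j)\le g(\bar A_j)+\frac k{tz}+\frac{|W\cap V_j|}z\le\frac K{4\gamma}+\frac{|W\cap V_j|}z .$$
The expectation of the left side must be at least $K/(2\gamma)$. This gives (12).

**One matroid.** Put $\sigma=1$ and $d=2\beta$, and let each cell be one user. Then $K=G=O(\gamma\beta^2)$, and there are $O(\gamma^3\beta^3)$ users.

Take $\Omega=[N]$ with counting measure, and $B_j=\{j\}$. Independently for each $j$, split $[N]\setminus\{j\}$ into two sets $A_j^1,A_j^2$ by fair coin flips. Consider the event that $d+1$ sets with the same superscript have $d+1$ common elements. Its probability is at most $2N^{2(d+1)}2^{-(d+1)^2}<1$. Fix a choice for which it does not occur.

Apply Lemmas 3 and 4 to each superscript, using the same patterns. This gives two matroid rank functions $g^1,g^2$ of rank at most $K\le k$. Put $V_j=\bar B_j=\{(u,j):u\in L_j\}$, where $u$ owns $(u,j)$. Restrict both matroids to $\bigcup_jV_j$. The first is the constraint, and the objective is $f=g^2$.

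The set $V_j$ has $K$ records and rank at least $K-\beta$ in both matroids. So $\mathrm{OPT}(D_j)\ge K-2\beta\ge K/2$.

Every record that survives $D_j$ lies in $\bar A_j^1\cup\bar A_j^2\cup V_j$. A feasible set has at most $2K/t$ records in $\bar A_j^1$, each of value at most $1$. Its records in $\bar A_j^2$ have joint value at most $2K/t$. Therefore
$$\mathrm{val}(W,D_j)\le\frac K{4\gamma}+|W\cap V_j|,\tag{13}$$
and (12) follows.

**Hereditary constraints.** Apply Lemma 2 with $t=1$, $G=8\gamma\beta$ and $R=96\gamma$. Let each cell be one user, and put $V_j=\{(u,j):u\in L_j\}$. A set is feasible if it lies within one $V_j$, and $f(S)=|S|$. Then $\mathrm{OPT}(D_j)=G$. Distinct patterns share at most $2\beta$ cells, so $\mathrm{val}(W,D_j)\le G/(4\gamma)+|W\cap V_j|$. This gives (12). ∎

## Proof of Theorem 3

**Instance.** Use the one-matroid construction with the given $N$, but with $R=3t$ and with all records $(u,i)$, $i\in[N]$, present. There are $GR=O(\gamma^2\beta^2)$ users, and hence at most $mN$ records.

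Choose one pattern $L$ and one label $j\in[N]$ uniformly and independently. Apply Lemma 4 to this pattern alone, for which (10) is trivial. With $b=2K/t=2F\beta$, its proof gives
$$g^c(S)=\min\{K,\ \bar h^c(S),\ b+\bar h^c(S\mid\bar A_j^c)\},\qquad c=1,2.$$
Let $D$ delete the users outside $L$, and put $V_j=L\times\{j\}$. Both matroids give $V_j$ rank $K$, so $\mathrm{OPT}(D)=K$. Inequality (13) still holds for $D$.

**One query.** Compare $g^c$ with the rank function $g_0^c=\min\{K,\bar h^c\}$, which does not depend on $(L,j)$. Fix $S$, and let $x_u\in[0,F]$ be the contribution of user $u$ to $\bar h^c(S)$. Scale these numbers down to numbers $x_u'$ with sum $g_0^c(S)$.

If $g^c(S)\ne g_0^c(S)$, then $b+\sum_{u\notin L}x_u<g_0^c(S)$, and hence $\sum_{u\in L}x'_u>b$. This last sum has one independent term in $[0,F]$ for each row, and its mean is at most $K/R=b/6$. So the two oracles differ on $S$ with probability at most $2^{-b/F}=2^{-2\beta}$.

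**The algorithm.** Fix its random bits and run it with the oracles $g_0^1,g_0^2$. This fixes its queries and an output $W_0$ of at most $N$ records. By a union bound, the true run differs from this one with probability at most $2^{-\beta}\le1/(8\gamma)$.

Each record lies in $V_j$ with probability $1/(RN)$, so $\mathbb E|W_0\cap V_j|\le1$. Since $|V_j|=K\ge8\gamma$, inequality (13) gives
$$\mathbb E\,\mathrm{val}(W,D)\le\frac K{4\gamma}+\frac K{8\gamma}+1<\frac K\gamma .$$
Averaging over the random bits shows that the guarantee fails for some fixed $(L,j)$. ∎
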